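# Approximating all facets of finite master cyclic group polyhedra using nested $n$-step rounding functions

Claude

*Autonomous unpublished manuscript*

*Keywords:* Integer programming; Mixed integer rounding; Group problem; Facet; Approximation

## Abstract

The $n$-step mixed integer rounding (MIR) functions produce facets of the master cyclic group polyhedron of order $N$ from a short formula. We ask how well short formulas can approximate the whole polyhedron. Let $q$ be the denominator of the right-hand side. We define subadditive functions with $n\le\log_2N$ nested rounding steps and prove that each facet is approximated by one of them within a factor $q+O(\log^5N)$. For the right-hand side $1/2$ this factor is polylogarithmic, whereas all $n$-step MIR inequalities together leave a factor of at least $N/32$ when $4$ divides $N$. When $\log^5N\ll q\ll N/\log^3N$, our factor is asymptotically the best attainable with $2^{O(\log^3N)}$ inequalities. More generally, for an absolute constant $C$ and $C\log^3N\le s\le N$, the best factor attainable with $2^s$ facets is $\min\{q,N/s\}$ up to polylogarithmic factors.

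## 1. Introduction

Gomory (1969) showed that the facets of corner polyhedra can all be read from the facets of master group polyhedra. Let $C_N=\{0,\frac1N,\dots,\frac{N-1}N\}$ with addition modulo 1, and let $b\in C_N$, $b\ne0$. The *finite master cyclic group polyhedron* is

$$P(C_N,b)=\operatorname{conv}\Big\{x\in\mathbb Z_+^{N-1}:\sum_{j=1}^{N-1}\frac jN x_j\equiv b \bmod 1\Big\}.$$

Throughout, $q$ is the order of $b$, that is, its denominator in lowest terms. Logarithms are to base 2.

In applications $N$ comes from a basis determinant, and it is usually too large for even one facet to be listed. One therefore looks for formulas that return a single coefficient on demand. Such formulas were given by Gomory and Johnson (1972), Aráoz et al. (2003) and Dash and Günlük (2006), among others. Kianfar and Fathi (2009) introduced the $n$-step MIR functions, which are computed from $n$ successive remainders. Kianfar and Fathi (2010) proved that the values of these functions on $C_N$ give facets in many cases where the breakpoints lie outside $C_N$. The experiments of Gomory et al. (2003) suggest that a few structured facets account for much of the polyhedron.

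In this paper we determine how far this is true in the worst case. We introduce *nested $n$-step functions*, which are also computed from $n$ successive remainders and also have breakpoints outside the group. Our main result, Theorem 1, states that for every valid inequality $\pi x\ge1$ there is such a function $F$, with $n\le\log N$, for which

$$\frac{F(u)}{F(b)}\le\big(q+O(\log^5N)\big)\,\pi(u)\qquad\text{for all }u\in C_N .$$

The theorem holds for every finite abelian group. For cyclic groups, Theorem 2 gives lower bounds for arbitrary families of inequalities of a given size. They show that, for families of comparable size, neither the term $q$ (when $q\ll N/\log^3N$) nor a term growing with $\log N$ can be avoided.

The closest earlier results concern intersection cuts. Basu et al. (2011) showed that the split closure can be arbitrarily weak, and Basu and Molinaro (2015) gave a pure integer example. For $p$ rows and continuous nonbasic variables, Averkov et al. (2018) identified the role of the denominator. They obtained the factor $q\,4^{p-1}\mathrm{Flt}(p)$ using lattice-free sets with $p+1$ facets, where $\mathrm{Flt}(p)\ge p$ is the flatness constant. Basu and Sankaranarayanan (2019) gave explicit functions that approximate trivially lifted intersection cuts within a factor depending on $p$ and $q$.

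To capture the integrality of all variables of $P(C_N,b)$ in that framework one takes $p=N$, and the flatness constant alone is then at least $N$. We borrow the idea of passing through successive flat directions. The new point is that $\log N$ directions, each given by a formula, control all $N-1$ variables. In another direction, Köppe and Zhou (2018), building on Basu et al. (2018), showed that every nontrivial facet of $P(C_N,b)$ is the restriction of a two-slope extreme function. That function is specified by the full list of facet coefficients.

Section 2 fixes notation and shows the limitation of the $n$-step MIR inequalities. Section 3 proves the main result, and Section 4 counts the facets needed for a given approximation. Section 5 treats continuous variables, and Section 6 concludes.

## 2. Background

Let $G$ be a subgroup of order $N$ of $\mathbb R^p/\mathbb Z^p$, and let $b\in G\setminus\{0\}$ have order $q$. The case $p=1$ is $G=C_N$. A *solution* is a vector $x\in\mathbb Z_+^{G\setminus\{0\}}$ with $\sum_g x_g\,g=b$, and $P(G,b)$ is the convex hull of the solutions.

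A *valid inequality* is a function $\pi:G\to\mathbb R_+$ with $\pi(0)=0$ such that $\pi x=\sum_g\pi(g)x_g\ge1$ for every solution. The polyhedron $P(G,b)$ is described by $x\ge0$ and its facet-defining valid inequalities, which we call *facets* (Gomory, 1969). If $F\ge0$ is subadditive, $F(0)=0$ and $F(b)>0$, then $F/F(b)$ is valid.

Following Goemans (1995), the *gap* $\rho(\Pi)\in[1,\infty]$ of a family $\Pi$ of valid inequalities is the least $\rho$ such that $\rho x\in P(G,b)$ whenever $x\ge0$ satisfies $\Pi$. We use two immediate consequences.

- If for each valid $\pi$ some $\pi'\in\Pi$ satisfies $\pi'\le\rho\pi$, then $\rho(\Pi)\le\rho$.
- If $x\ge0$ satisfies $\Pi$ and $\pi$ is valid, then $\rho(\Pi)\ge1/(\pi x)$.

The positive $n$-step MIR function $g_+^{\alpha,b}$ has parameters $\alpha=(\alpha_1,\dots,\alpha_n)$, where $\alpha_1=1/t$, $t\in\mathbb N$ and $tb\notin\mathbb Z$. We need only the first case of its definition (Kianfar and Fathi, 2010, Definition 1, $u\in I_0$). With $\{\cdot\}$ denoting the fractional part, it reads

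$$g_+^{\alpha,b}(u)=\frac{1-\{tu\}}{1-\{tb\}}\qquad\text{if }\{tu\}\ge\{tb\}.\tag{1}$$

The negative function is $g_-^{\alpha,b}(u)=g_+^{\alpha,-b}(-u)$. Let $\Pi_{\rm MIR}$ consist of the valid inequalities $u\mapsto g_\pm^{\alpha,kb}(ku)$ for all $n$, all integer multipliers $k$ and all admissible $\alpha$.

**Proposition 1.** *If $4$ divides $N$, then $\rho(\Pi_{\rm MIR})\ge N/32$ for $P(C_N,\frac12)$.*

**Proof.** We may assume $N>32$. Let $S=\frac1N+\{0,\frac14,\frac12,\frac34\}$, and let $x$ equal 2 on $S$ and 0 elsewhere. For each member of $\Pi_{\rm MIR}$ the integer $tk$ is odd. Hence $tkS$ and $-tkS$ are cosets of $\{0,\frac14,\frac12,\frac34\}$, and each meets $[\frac12,\frac34)$. By (1), some element of $S$ has coefficient greater than $\frac12$. So $x$ satisfies $\Pi_{\rm MIR}$.

A sum of $j$ elements of $S$ can equal $\frac12$ only if $j$ is a positive multiple of $N/4$. The inequality $\pi$ with coefficient $4/N$ on $S$ and 1 on the other variables is therefore valid, and $\pi x=32/N$. $\square$

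We will also use the following standard facts.

- **Centroid inequality** (Bonnesen and Fenchel, 1934). If $K$ is a $d$-dimensional polytope with centroid $z$, and $f$ is affine and nonnegative on $K$, then $f\le(d+1)f(z)$ on $K$.
- **Sign patterns** (Matoušek, 2002). For affine functions $f_1,\dots,f_M$ on $\mathbb R^d$, there are at most $(M+1)^d$ sets of the form $\{j:f_j(y)\ge0\}$.
- **Kneser's theorem** (see Grynkiewicz, 2013). Let $\emptyset\ne S\subseteq G$, let $hS$ be its $h$-fold sumset, and let $H=\{g:g+hS=hS\}$. Then $|hS|\ge h|S+H|-(h-1)|H|$.
- **Hoeffding's inequality** (Hoeffding, 1963). The average of $k$ independent variables with values in $[0,1]$ falls below its mean by $\delta$ or more with probability at most $e^{-2k\delta^2}$.

## 3. Using nested $n$-step functions to approximate finite master group polyhedra

For $a\in\mathbb R$ let $\langle a\rangle=a-\lfloor a+\frac12\rfloor\in[-\frac12,\frac12)$ and $\|a\|=|\langle a\rangle|$.

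**Definition 1.** Let $0<\kappa\le\frac12$. For $i=1,\dots,n$ let $t_i\in\mathbb Z^p$ and $\mu_{i1},\dots,\mu_{i,i-1}\in\mathbb R$. Define the *remainders* of $u\in\mathbb R^p/\mathbb Z^p$ by

$$w_i(u)=\Big\langle t_i\cdot u+\sum_{l<i}\mu_{il}\,w_l(u)\Big\rangle .\tag{2}$$

For $i=1,\dots,n+1$ let $L_i$ be a real linear combination of $w_1,\dots,w_{i-1}$, so that $L_1=0$. Put $F_{n+1}=-L_{n+1}$ and

$$F_i=\min\big\{\kappa-L_i,\ \max\{|w_i|-L_i,\ F_{i+1}\}\big\},\qquad i=n,\dots,1.\tag{3}$$

The function $F=F_1$ is a *nested $n$-step function*.

For $p=1$, a value of $F$ takes $n$ roundings and $O(n^2)$ other arithmetic operations. The recursion (2) is modeled on the remainders of Kianfar and Fathi (2009). The difference is that each step may use a new multiple of $u$ and all earlier remainders. No further condition on the parameters is needed.

**Lemma 1.** *Every nested $n$-step function is subadditive and satisfies $F(0)=0$ and $0\le F\le\kappa$.*

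**Proof.** All remainders vanish at 0, so $F(0)=0$. For $i\le n$ put

$$h_i=F_i+L_i=\min\{\kappa,\max\{|w_i|,F_{i+1}+L_i\}\}\in[0,\kappa].$$

In particular $F=h_1\in[0,\kappa]$.

Fix $u$ and $v$. We show by downward induction on $i$ that if $w_l(u+v)=w_l(u)+w_l(v)$ for all $l<i$, then $F_i(u+v)\le F_i(u)+F_i(v)$. The case $i=1$ proves the lemma.

The hypothesis gives $L_i(u+v)=L_i(u)+L_i(v)$, which settles $i=n+1$. For $i\le n$ it suffices to show $h_i(u+v)\le h_i(u)+h_i(v)$. This is clear if the right side is at least $\kappa$. Otherwise $h_i=\max\{|w_i|,F_{i+1}+L_i\}$ at both $u$ and $v$, and $|w_i(u)|+|w_i(v)|<\frac12$. By (2), $w_i(u+v)\equiv w_i(u)+w_i(v)\bmod 1$, so these two numbers are equal. The induction hypothesis now applies to $F_{i+1}$. Thus both terms of the maximum at $u+v$ are at most $h_i(u)+h_i(v)$. $\square$

**Example 1.** Let $N>64$ be divisible by 4. Take $\kappa=\frac12$, $w_1=\langle4u\rangle$, $w_2=\langle u\rangle$ and $L_2=L_3=\frac N8w_1$. Then

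$$F(u)=\min\Big\{\tfrac12,\ \max\big\{\|4u\|,\ \|u\|-\tfrac N8\langle4u\rangle\big\}\Big\}.$$

We have $F(\frac12)=\frac12$, and $F=4/N$ on the set $S$ of Proposition 1. The inequality $F/F(\frac12)$ has left-hand side $64/N$ at the point $x$ of that proposition, although $x$ satisfies every $n$-step MIR inequality.

We need two more lemmas. The first will choose the forms $L_i$.

**Lemma 2.** *Let $Q\subseteq\mathbb R^d$ be a nonempty polyhedron, and let $f_1,\dots,f_M$ be affine and nonnegative on $Q$. There is $\lambda^*\in Q$ such that, for every $j$ with $f_j(\lambda^*)\le1$, we have $f_j\le(d+1)f_j(\lambda^*)$ on $Q$.*

**Proof.** The functions that are bounded on $Q$ map $Q$ onto a polytope of dimension at most $d$. Choose $\lambda\in Q$ that maps to its centroid. By the centroid inequality, $f_j\le(d+1)f_j(\lambda)$ on $Q$ for each bounded $f_j$.

Along any recession direction of $Q$, all the $f_j$ are nondecreasing and the bounded ones are constant. For each unbounded $f_j$ choose a recession direction along which it increases. Add a large multiple of the sum of these directions to $\lambda$. At the resulting point $\lambda^*$ all unbounded functions exceed 1, and the bounded ones are unchanged. $\square$

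The second lemma will choose the remainders. It is a transference statement of Khinchin's type, proved by the usual method of positive definite functions (compare Banaszczyk, 1993).

**Lemma 3.** *Let $m\ge1$ and $T\ge2$ be integers, and let $\gamma,d_1,\dots,d_k\in G\times\mathbb R^r$ with $k\le m$. Suppose that $\gamma\ne\sum_j\xi_jd_j$ for all integers $\xi_j$ with $|\xi_j|\le T$. Then there are $t\in\mathbb Z^p$ and $\mu\in\mathbb R^r$ such that the homomorphism $\theta(u,y)=t\cdot u+\mu\cdot y \bmod 1$ satisfies*

$$\|\theta(\gamma)\|>\frac16,\qquad\sum_j\|\theta(d_j)\|\le\frac{2m}T .$$

**Proof.** In this proof $\pi=3.14\ldots$. Let $\varphi(z)=\sin(\pi z/T)$ for $z=0,\dots,T$, and $\varphi(z)=0$ for all other integers. Then $\varphi(z-1)+\varphi(z+1)\ge2\cos(\pi/T)\varphi(z)$ for every integer $z$. On $G\times\mathbb R^r$ define

$$H(\omega)=\sum_{z\in\mathbb Z^k:\ \sum_jz_jd_j=\omega}\ \prod_j\varphi(z_j),\qquad R(\omega)=\sum_\eta H(\eta)H(\eta+\omega).$$

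The function $H$ is nonnegative, nonzero and finitely supported. It satisfies $H(\omega-d_j)+H(\omega+d_j)\ge2\cos(\pi/T)H(\omega)$. Since $R$ is even, this gives $R(d_j)\ge\cos(\pi/T)R(0)$. The assumption on $\gamma$ gives $R(\gamma)=0$.

Let $\mathbb E$ denote the average over $t\in\{0,\dots,N-1\}^p$ and $\mu\in[-M,M]^r$, in the limit $M\to\infty$. Then $\mathbb E\,e^{2\pi\mathrm i\theta(\omega)}$ is 1 for $\omega=0$ and 0 otherwise. Hence the weight $J(\theta)=|\sum_\omega H(\omega)e^{2\pi\mathrm i\theta(\omega)}|^2/R(0)$ satisfies

$$\mathbb E\,[J(\theta)\cos2\pi\theta(\omega)]=R(\omega)/R(0).$$

In particular $\mathbb EJ=1$. Put

$$\Psi(\theta)=\cos2\pi\theta(\gamma)+\frac{T^2}{\pi^2m}\sum_j\big(1-\cos2\pi\theta(d_j)\big).$$

Then $\mathbb E[J\Psi]\le\frac{T^2}{\pi^2}(1-\cos\frac\pi T)<\frac12$, so $\Psi(\theta)<\frac12$ for some $\theta$.

For this $\theta$ we have $\cos2\pi\theta(\gamma)<\frac12$, which is the first claim. Since $1-\cos2\pi a\ge8\|a\|^2$, we also have $\sum_j\|\theta(d_j)\|^2\le3\pi^2m/(16T^2)$. The Cauchy–Schwarz inequality gives the second claim. $\square$

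We now prove the main result.

**Theorem 1.** *Let $G\subseteq\mathbb R^p/\mathbb Z^p$ be a subgroup of order $N$, let $b\in G\setminus\{0\}$ have order $q$, and let $m=\lfloor\log N\rfloor+1$. For every valid inequality $\pi$ for $P(G,b)$ there is a nested $n$-step function $F$, with $n\le\log N$ and $F(b)>0$, such that*

$$\frac{F(g)}{F(b)}\le(q+18m^5)\,\pi(g)\qquad\text{for all }g\in G.$$

The proof proceeds in stages. Each stage examines the linear programming relaxation given by the remainders found so far. If its value is large, a dual solution completes $F$. Otherwise we round a fractional solution. The rounding error cannot be repaired cheaply, because $\pi$ is valid, and Lemma 3 turns this into a new remainder. The errors of different stages have distinct subset sums in $G$, which limits the number of stages.

**Proof.** Note that $m\ge2$ and $2^m>N$. Put

$$\kappa=\frac1{6m},\qquad\varepsilon=\frac1{6m^2},\qquad T=12m^3,\qquad c=(q+18m^5)\pi .$$

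We regard $c$ as a cost. Every solution costs at least $q+18m^5$.

Once $w_1,\dots,w_r$ are chosen, let $\Gamma_r$ be the subgroup of $G\times\mathbb R^r$ consisting of the pairs $(u,y)$ with

$$y_i\equiv t_i\cdot u+\sum_{l<i}\mu_{il}y_l \bmod 1,\qquad i=1,\dots,r.$$

It contains $(u,w_1(u),\dots,w_r(u))$ for every $u\in G$. Induction on $i$ shows that

$$(u,y)\in\Gamma_r\text{ and }|y_i|<\tfrac12\text{ for all }i\quad\Longrightarrow\quad y_i=w_i(u)\text{ for all }i.\tag{4}$$

In particular, $y=0$ in (4) if $u=0$.

Let $A_0=G\setminus\{0\}$. A completed stage $l$ produces a vector $\lambda^l\in\mathbb R^{l-1}$, a set $A_l$, an element $u_l\in G$ and the remainder $w_l$. Write $\lambda^l\cdot w(g)=\sum_{j<l}\lambda^l_jw_j(g)$, and define the reduced cost $c_l(g)=c(g)+\lambda^l\cdot w(g)$. We maintain the following properties.

- **(P1)** $\lambda^l\cdot w(b)\le0$, $c_l\ge0$ on $A_{l-1}$, and $A_l=\{g\in A_{l-1}:c_l(g)\le1\}$.
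- **(P2)** $|w_l(g)|\le\min\{\varepsilon,\,2\varepsilon c_l(g)\}$ for $g\in A_l$.
- **(P3)** $|w_j(u_l)|\le\kappa$ for $j<l$, and $|w_l(u_l)|>\frac16$.

Suppose that stages $1,\dots,i-1$ are complete and $i\le m$. Steps 1–5 describe stage $i$. In them we write $A=A_{i-1}$, $w=(w_1,\dots,w_{i-1})$ and $\hat u=(u,w(u))\in\Gamma_{i-1}$. For $x\in\mathbb R^A$ put

$$c(x)=\sum_g x_gc(g),\qquad c_i(x)=\sum_g x_gc_i(g),\qquad W(x)=\sum_g x_gw(g).$$

For integer $x$ put $\sigma(x)=\sum_g x_g\hat g\in\Gamma_{i-1}$.

*Step 1: the stopping test.* Let

$$Q=\{\lambda\in\mathbb R^{i-1}:\ \lambda\cdot w(b)\le0,\ \ c(g)+\lambda\cdot w(g)\ge0\text{ for all }g\in A\}.$$

This polyhedron contains 0. By (P1) it also contains each $\lambda^l$, $l<i$, padded with zeros.

If some $\lambda\in Q$ has $\lambda\cdot w(b)\le-1$, set $n=i-1$ and $\lambda^{n+1}=\lambda$, and stop. Otherwise linear programming duality gives $y^b\in\mathbb R_+^A$ with

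$$W(y^b)=w(b),\qquad c(y^b)<1.\tag{5}$$

*Step 2: new reduced costs.* Apply Lemma 2 to $Q$ and the functions $\lambda\mapsto c(g)+\lambda\cdot w(g)$, $g\in A$. Call the resulting point $\lambda^i$, and define $A_i$ as in (P1). Then (P1) holds for $l=i$, and

$$c(g)+\lambda\cdot w(g)\le m\,c_i(g)\qquad\text{for }g\in A_i,\ \lambda\in Q.\tag{6}$$

In particular $c_l(g)\le mc_i(g)$ for $g\in A_i$ and $l<i$.

*Step 3: a small spanning set.* Let

$$S=\{k\hat g:\ g\in A_i,\ k\in\mathbb N,\ kc_i(g)\le1\}\subseteq\Gamma_{i-1}.$$

By (P2) and (6), the real coordinates of each element of $S$ have absolute value at most $2\varepsilon m=1/(3m)$.

A set is *dissociated* if its subset sums are distinct; we use the standard spanning argument for such sets (Tao and Vu, 2006). Among any $m$ elements of $S$, two different subsets have sums with the same $G$-coordinate, because $2^m>N$. The difference of these sums has real coordinates of absolute value at most $\frac13$, so it is zero by (4). Thus dissociated subsets of $S$ have fewer than $m$ elements.

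Let $D$ be a maximal dissociated subset of $S$. By maximality, every element of $S$ is a combination of $D$ with coefficients in $\{0,\pm1\}$.

For each $d\in D$ fix a representation $d=k\hat g$ as in the definition of $S$. Let $e_d\in\mathbb Z_+^A$ have entry $k$ at $g$ and zeros elsewhere, and put $a=\sum_{d\in D}e_d$. Then $\sigma(e_d)=d$, the vector $a$ is supported on $A_i$, and $c_i(a)\le m$.

*Step 4: rounding a fractional solution.* By (6), $c(Ta)+\lambda\cdot W(Ta)\le Tm^2$ for all $\lambda\in Q$. The dual of $\max_{\lambda\in Q}\lambda\cdot W(Ta)$ therefore gives $y\in\mathbb R_+^A$ and $\tau\ge0$ with

$$W(Ta+y)=\tau\,w(b),\qquad c(Ta+y)\le Tm^2.$$

Let $\nu$ be the integer in $[\tau,\tau+q)$ with $\nu\equiv1\bmod q$, so that $\nu b=b$. By (5), the vector $y'=y+(\nu-\tau)y^b\ge0$ satisfies

$$W(Ta+y')=\nu\,w(b),\qquad c(Ta+y')<q+Tm^2.\tag{7}$$

There are $i-1$ equations in (7). Passing to a basic solution of minimum cost, we may assume that $y'$ has at most $i-1$ nonzero entries.

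Put $x^0=Ta+\lfloor y'\rfloor$ and $\gamma=\nu\hat b-\sigma(x^0)\in\Gamma_{i-1}$. The real part of $\gamma$ is $W(y'-\lfloor y'\rfloor)$. By (P2), its coordinates have absolute value at most $m\varepsilon=\kappa$. By (4), $\gamma=\hat u_i$ for an element $u_i\in G$ with $|w_j(u_i)|\le\kappa$ for $j<i$.

We claim that $\gamma\neq\sum_{d\in D}\xi_d\,d$ for all integers $\xi_d$ with $|\xi_d|\le T$. Suppose that equality holds. Then $x=x^0+\sum_d\xi_de_d$ is a nonnegative integer vector with $\sigma(x)=\nu\hat b$, and so $x$ is a solution. Moreover, $W(x)=W(Ta+y')$. Since $c_i\ge0$ on $A$, it follows that

$$c(x)-c(Ta+y')=c_i(x)-c_i(Ta+y')\le T\,c_i(a)\le Tm .$$

Together with (7), this gives $c(x)<q+Tm^2+Tm\le q+18m^5$. No solution is this cheap, and the claim follows.

*Step 5: the new remainder.* Apply Lemma 3 to $\gamma$ and $D$, and define $w_i(u)=\langle\theta(\hat u)\rangle$. This has the form (2), and (P3) holds for $l=i$.

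Since $2m/T=\varepsilon$, Step 3 gives $\|\theta\|\le\varepsilon$ on all of $S$. Thus, for $g\in A_i$, we have $\|kw_i(g)\|\le\varepsilon$ for every $k\in\mathbb N$ with $kc_i(g)\le1$. The case $k=1$ gives $|w_i(g)|\le\varepsilon$. As $2\varepsilon<\frac12$, induction on $k$ gives $k|w_i(g)|\le\varepsilon$ for all these $k$. If $c_i(g)=0$, this forces $w_i(g)=0$. Otherwise take $k=\lfloor1/c_i(g)\rfloor\ge1/(2c_i(g))$. In both cases (P2) holds for $l=i$, and stage $i$ is complete.

*Step 6: the number of stages.* Suppose that stage $m$ is completed. Since $2^m>N$, there are $\zeta_j\in\{0,\pm1\}$, not all zero, with $\sum_{j=1}^m\zeta_ju_j=0$. Let $r$ be the least index with $\zeta_r\ne0$, and put $y_l=\sum_j\zeta_jw_l(u_j)$ for $l\le r$. Then $(0,y)\in\Gamma_r$.

By (P3), $|y_l|\le m\kappa=\frac16$ for $l<r$. These coordinates vanish by (4), so $y_r$ is an integer. However, $\frac16<|w_r(u_r)|\le\frac12$, and the other terms of $y_r$ total less than $\frac16$ in absolute value. Hence $0<|y_r|<1$, a contradiction. The construction therefore stops, with $n\le m-1\le\log N$.

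*Step 7: the function.* Let $F$ be given by (3) with $L_i=\kappa\,\lambda^i\cdot w$ for $i=1,\dots,n+1$. The stopping test gives $F_{n+1}(b)\ge\kappa$, and (P1) gives $\kappa-L_i(b)\ge\kappa$ for $i\le n$. Hence $F_i(b)\ge\kappa$ for all $i$, and $F(b)=\kappa$.

Now let $g\in A_0$. Let $j$ be the least index with $g\notin A_j$, or let $j=n+1$ if $g\in A_n$.

- If $j\le n$, then $c_j(g)>1$, so $F_j(g)\le\kappa-L_j(g)\le\kappa c(g)$.
- If $j=n+1$, then $F_j(g)=-L_{n+1}(g)\le\kappa c(g)$, because $\lambda^{n+1}$ lies in the last polyhedron $Q$.

For $i<j$ we have $g\in A_i$. Then (P2) and $2\varepsilon\le\kappa$ give $|w_i(g)|-L_i(g)\le\kappa c(g)$. Applying (3) for $i=j-1,\dots,1$, we obtain $F(g)\le\kappa c(g)$. Thus $F/F(b)\le c$, as required. $\square$

Theorem 1 applies to the group relaxation of any pure integer program with integral data. There $N$ is the absolute value of the determinant of an optimal basis, and $q$ is the least common denominator of the basic solution. Suppose that the group relaxation improves the linear programming bound by $z>0$. Give each group element that occurs as a column its least reduced cost divided by $z$, and give the other nonzero elements the coefficient 1. This inequality is valid. Hence a single nested $n$-step cut improves the bound by at least $z/(q+18m^5)$, whatever the numbers of rows and columns.

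The next result shows that a bounded number of steps would not suffice.

**Proposition 2.** *Let $N=2B^n$ with an integer $B\ge2$. For $P(C_N,\frac12)$, the inequalities from all nested $n$-step functions have gap at least $B/(3n)$. For these groups, a polylogarithmic gap therefore requires $n=\Omega(\log N/\log\log N)$.*

**Proof.** Let $H_i$ be the subgroup generated by $B^i/N$, so that $H_n=\{0,\frac12\}$. Put $S_i=B^{i-1}/N+H_i$ for $i=1,\dots,n$. A nonempty sum of fewer than $B$ elements of $\bigcup S_i$ lies outside $H_i$, where $i$ is the least index used. So the inequality with coefficient $1/B$ on $\bigcup S_i$ and 1 on the other variables is valid. Let $x$ spread a total weight of 3 evenly over each $S_i$. The left-hand side at $x$ is $3n/B$.

It remains to show that $x$ satisfies $F/F(\frac12)$ whenever $F(\frac12)>0$. Some remainder is nonzero at $\frac12$, so there is a least $i$ such that $w_i$ does not vanish on $H_i$. On $H_{i-1}$ the earlier remainders vanish. Hence, on $H_{i-1}$, we have $w_i(u)=\langle t_iu\rangle$ and

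$$F(u)\ge\min\{\kappa,\|t_iu\|\}\ge2\kappa\|t_iu\| .$$

The group $t_iH_i$ is nontrivial, so $\|t_iv\|\ge\frac13$ for some $v\in H_i$. Thus $\|t_iu\|+\|t_i(u+v)\|\ge\frac13$, and $\|t_iu\|$ averages at least $\frac16$ on $S_i$. Since $F(\frac12)\le\kappa$, the function $F/F(\frac12)$ averages at least $\frac13$ on $S_i$. $\square$

## 4. The number of facets needed to approximate finite master cyclic group polyhedra

In this section $G=C_N$. Let $\rho_s$ be the least gap of a family of at most $2^s$ facets of $P(C_N,b)$. The nested functions have real parameters, so we first reduce them to a finite family.

For $a\in\mathbb R$, let $R(a)$ be obtained by clipping $a$ to $[0,1]$ and rounding down to a multiple of $N^{-2}$. For a valid inequality $\pi$ put

$$\bar\pi=\frac N{N-1}R(\pi)\le\frac N{N-1}\,\pi .$$

Then $\bar\pi$ is valid. Indeed, $\min\{\pi,1\}$ is valid. Also, any $N$ elements of $C_N$ have a nonempty subsequence with sum zero, so every solution dominates one with $\sum_g x_g<N$. On such a solution the rounding loses less than $1/N$.

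**Lemma 4.** *As $F$ ranges over the nested $n$-step functions with $n\le\log N$ and $F(b)>0$, the inequalities $\pi=F/F(b)$ give only $2^{O(\log^3N)}$ different inequalities $\bar\pi$.*

**Proof.** Regard functions on $C_N$ as vectors in $\mathbb R^N$, and let $z_0(j/N)=j$ for $0\le j<N$. We construct integer vectors $z_1,\dots,z_n$ with $w_i\in X_i=\operatorname{span}(z_0,\dots,z_i)$.

The argument of $\langle\cdot\rangle$ in (2) lies in $X_{i-1}$. Subtracting an integer combination of $z_0,\dots,z_{i-1}$ does not change $w_i$. So we may assume that the argument is $v=\sum_{l<i}\beta_lz_l$ with $0\le\beta_l<1$. Put $z_i=\lfloor v+\frac12\rfloor$. Then $w_i=v-z_i\in X_i$.

The sum of the maximum norms of the vectors $z_l$ at most doubles in each step, so it stays below $2^nN\le N^2$. Given the earlier vectors, $z_i$ is therefore determined by the signs of $O(N^3)$ affine functions of $\beta\in\mathbb R^i$. This leaves $N^{O(n)}$ choices for $z_i$ and $N^{O(n^2)}$ choices for $X_n$.

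By (3), $\pi$ is a fixed expression in minima and maxima of the $3n+1$ vectors $\kappa-L_i$, $\pm w_i-L_i$ and $-L_{n+1}$, each divided by $F(b)$. These vectors lie in the span of $X_n$ and the all-ones vector, which has dimension at most $n+2$. On that span, $R$ takes at most $(N^3+1)^{n+2}$ values. Since $R$ is nondecreasing, it commutes with minima and maxima. Hence there are $N^{O(n^2)}$ choices for $R(\pi)$ in all. $\square$

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every $N$, every $b\in C_N\setminus\{0\}$ of order $q$, and every integer $s$ with $C\log^3N\le s\le N$:*

$$\text{(a)}\quad\rho_s\le\min\Big\{q+C\log^5N,\ \frac{CN\log N}s\Big\};$$

$$\text{(b)}\quad\rho_s\ge q\Big(1-C\Big(\frac{sq}N\Big)^{1/3}\Big)\quad\text{and}\quad\rho_s\ge\frac1C\min\Big\{q,\ \frac N{s\log N}\Big\};$$

$$\text{(c)}\quad\rho_s\ge\frac{\log N}{C\log s}.$$

*The lower bounds hold for every family of at most $2^s$ valid inequalities, whether or not they are facets.*

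**Proof.** (a) By linear programming duality, each valid inequality is implied by $x\ge0$ and at most $N-1$ facets. Replacing valid inequalities by facets thus multiplies their number by at most $N$ and does not increase the gap. The first bound now follows from Theorem 1 and Lemma 4.

For the second bound, let $h\in\mathbb N$ and let $\pi$ be valid. Let $V(u)$ be the least value of $\pi x$ over nonnegative integer $x$ with $\sum_g x_g\,g=u$. Then $V$ is subadditive, $V\le\pi$ and $V(b)\ge1$. The set $S=\{u:V(u)<1/h\}$ contains 0, and $b\notin hS$. Let $H$ be as in Kneser's theorem. That theorem shows that $S+H$ consists of at most $1+N/h$ cosets of $H$. Define

$$\pi'(u)=\min\Big\{1,\ h\min_{v\in u+H}V(v)\Big\}\le h\pi(u).$$

If a solution had $\pi'x<1$, subadditivity would give an element of $b+H$ in $S$. Then $b\in S+H\subseteq hS+H=hS$, which is false. So $\pi'$ is valid.

The function $\pi'$ is constant on cosets of $H$ and equals 1 outside $S+H$. As $\pi$ varies, there are therefore only $N^{O(1+N/h)}$ inequalities $\overline{\pi'}$, and their gap is at most $2h$. Taking $h$ to be a sufficiently large constant multiple of $(N\log N)/s$ proves the bound.

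For (b) and (c), fix a family $\Pi$ of at most $2^s$ valid inequalities. Replacing each $\pi\in\Pi$ by $\min\{\pi,1\}$ does not increase the gap, so we assume $\pi\le1$. Validity gives

$$\pi(u)+\pi(b-u)\ge1\qquad\text{for all }u\in C_N.\tag{8}$$

(b) Let $0<a<N$ with $\gcd(a,N)=N/q$. After an automorphism of $C_N$ we may assume $b=a/N$. Let $k$ be an integer with $4s<k<a/6$. From each pair $\{j,a-j\}$ with $\lfloor a/2\rfloor<j\le\lfloor a/2\rfloor+k$, choose one member independently and uniformly. Let $S$ be the set of chosen integers.

Put $\delta=\sqrt{s/k}$. By (8) and Hoeffding's inequality, a given $\pi\in\Pi$ averages less than $\frac12-\delta$ on $S/N$ with probability at most $e^{-2s}$. We may thus fix $S$ so that this happens for no $\pi\in\Pi$. The point that spreads a total weight of $1/(\frac12-\delta)$ evenly over $S/N$ then satisfies $\Pi$.

The elements of $S$ lie strictly between $a/3$ and $2a/3$, and no two of them, equal or not, add up to $a$. Hence no sum of elements of $S$ equals $a$. A sum congruent to $a$ modulo $N$ must exceed $N$, so it has at least $N/(a/2+k)$ terms. The inequality with coefficient $(a/2+k)/N$ on $S/N$ and 1 on the other variables is therefore valid, and

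$$\rho(\Pi)\ge\frac{(\frac12-\delta)N}{a/2+k}\ge\frac Na\Big(1-2\sqrt{\frac sk}-\frac{2k}a\Big).\tag{9}$$

For the first bound take $a=N/q$ and $k=\lceil s^{1/3}a^{2/3}\rceil$. This choice is admissible when $s/a$ is below a small absolute constant. Otherwise the bound is trivial for large $C$.

For the second bound let $\ell$ be the least prime not dividing $q$. Chebyshev's estimate gives $\ell=O(\log N)$. Take $a=\ell^eN/q$, where $e\ge0$ is least with $a\ge512s$, and take $k=64s$. Then $\gcd(a,N)=N/q$ and $a\le\max\{N/q,512s\ell\}$. We obtain $\rho(\Pi)\ge N/(2a)$, by (9) if $a<N$ and trivially otherwise.

(c) Choose $g_1,\dots,g_k\in C_N$ independently and uniformly, where $k=8(s+1)$. By (8) and Hoeffding's inequality, with probability greater than $\frac12$ every $\pi\in\Pi$ averages at least $\frac14$ on these elements.

Let $h\ge0$ be the largest integer with $h(k+1)^h\le N/2$. There are at most $(k+1)^h$ vectors $\xi\in\mathbb Z_+^k$ with $\sum_j\xi_j\le h$. Each has $\sum_j\xi_jg_j=b$ with probability at most $h/N$. We may therefore fix the $g_j$ so that all the averages are at least $\frac14$ and no such sum equals $b$.

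The point that puts weight $4/k$ on each nonzero $g_j$, counted with multiplicity, satisfies $\Pi$. The inequality with coefficient $1/(h+1)$ on these elements and 1 on the other variables is valid. Hence $\rho(\Pi)\ge(h+1)/4$. Finally, the maximality of $h$ gives $(2k+2)^{h+1}>N$. $\square$

For $s=\lceil C\log^3N\rceil$ and large $N$, Theorem 2 gives the following.

| Right-hand side | Least gap with $2^s$ facets |
|---|---|
| $q$ bounded | between $\Omega(\log N/\log\log N)$ and $O(\log^5N)$ |
| $q/\log^5N\to\infty$ and $q\log^3N/N\to0$ | $(1+o(1))\,q$ |
| $q=N$, as for prime $N$ | between $\Omega(N/\log^4N)$ and $O(N/\log^2N)$ |

By Lemma 4 and the second row, the coefficient 1 of $q$ in Theorem 1 cannot be reduced.

## 5. Extension to polyhedra with continuous variables

Consider the set

$$\Big\{(x,v^+,v^-)\in\mathbb Z_+^{N-1}\times\mathbb R_+^2:\ \sum_{j=1}^{N-1}\frac jNx_j+v^+-v^-\equiv b\bmod1\Big\}.\tag{10}$$

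**Corollary 1.** *Let $b\in C_N\setminus\{0\}$ have order $q$, and let $\pi x+\pi^+v^++\pi^-v^-\ge1$ be valid for (10), with nonnegative coefficients. There is a nested $n$-step function $F$, with $n\le\log N$ and $F(b)>0$, such that*

$$\sum_{j=1}^{N-1}F\Big(\frac jN\Big)x_j+NF\Big(\frac1N\Big)v^++NF\Big(-\frac1N\Big)v^-\ge F(b)\tag{11}$$

*is valid for (10). After division by $F(b)$, each coefficient of (11) is at most $q+18(\lfloor\log N\rfloor+1)^5$ times the corresponding coefficient of the given inequality.*

**Proof.** At a point of (10), $v^+-v^-=k/N$ for an integer $k$. If $k\ge0$, then $F(k/N)\le kF(1/N)\le NF(1/N)v^+$, and the case $k<0$ is symmetric. So Lemma 1 makes (11) valid for every nested function.

Now lower $\pi(1/N)$ to $\pi^+/N$ if that is smaller, and then lower $\pi(-1/N)$ to $\pi^-/N$ if that is smaller. The result is valid for $P(C_N,b)$, since a unit of either variable can be replaced by $1/N$ of the corresponding continuous variable. Apply Theorem 1 to it. $\square$

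## 6. Concluding remarks

When the right-hand side has a small denominator, every facet of a master group polyhedron is approximated by a formula with at most $\log N$ roundings. When $q=N$, Theorem 2 shows that every family of quasi-polynomially many inequalities leaves a nearly linear gap.

Theorem 1 is an existence result. The functions are quick to evaluate, but we give no method for choosing their parameters in time polynomial in $\log N$. The functions themselves need not define facets; the facets in Theorem 2 are obtained from them by duality. The true order of the additive term in Theorem 1 also remains open, between $\log N/\log\log N$ and $\log^5N$.
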